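# Adaptive $L^p$ Confidence Sets under Local Differential Privacy at Every Privacy Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Under non-interactive $\alpha$-local differential privacy with bounded $\alpha$, it is known that a confidence set that is honest over densities of regularity $r$ can adapt its $L^2$-diameter to regularity $s>r$ if and only if $s\le 4r/3$. We remove the restrictions on both the privacy level and the norm. For every $\alpha\in(0,\infty]$ and $1\le p<\infty$, we determine up to logarithmic factors the smallest $L^p$-diameter of an honest set on each Besov class $B^s_{p,\infty}$, assuming $r\ge1/(2p)$ when $p>2$. For $p=2$ and $\alpha=\kappa\log n$, the boundary stays at $4r/3$ until $\kappa=3/(8r+3)$ and reaches the non-private value $2r$ at $\kappa=2/(4r+1)$. When $p$ is not an even integer, comparing an estimation rate with a testing rate no longer gives the boundary, because smooth densities can imitate rough ones. For bounded $\alpha$ and $p<2$, adaptation is possible exactly when $2/p-1\le s\le4r/3$, so the admissible regularities may be separated from $r$ by a gap. A single explicit inequality gives the boundary for all $p$.

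## 1 Introduction

In the local model of differential privacy (LDP), each observation is randomised by its owner before the statistician sees it. A parameter $\alpha$ limits how much the report may depend on the observation. We study how small a confidence set for a density of unknown smoothness can be in this model.

A confidence set is *honest* (Li, 1989) if its coverage holds uniformly over the model. It is *adaptive* if its diameter on each smoother submodel is of the order of the estimation rate there. Without privacy, an $L^2$ set that is honest at regularity $r$ can adapt to regularity $s$ exactly when $s\le2r$ (Cai and Low, 2006; Robins and van der Vaart, 2006; Bull and Nickl, 2013). Carpentier (2013) found the range $s\le pr/(p-1)$ for $L^p$-diameters, $p\ge2$, in Gaussian regression.

The closest work to ours is Khan and Randrianarisoa (2026). For non-interactive channels and bounded $\alpha$, they prove that the $L^2$ range shrinks to $s\le4r/3$. Their sets lose a factor $\log^{\nu+1/2}(n\alpha^2)$, with $\nu>1$. The boundary is the point where the private estimation rate (Duchi et al., 2018; Butucea et al., 2020) meets the private goodness-of-fit rate (Lam-Weil et al., 2022). Their theorem does not say how $4r/3$ turns into $2r$ as privacy weakens. Nor does it cover other norms, such as total variation. For large $\alpha$, optimal rates for discrete distributions are known in estimation (Ye and Barg, 2018) and in uniformity testing (Canonne and Lyu, 2022).

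**Tolerant testing and moment matching.** Lepski et al. (1999) showed that estimating an $L^p$ norm is much harder when $p$ is not an even integer. Their lower bound uses two priors with matching moments; see also Cai and Low (2011). The same effect governs tests of a null hypothesis that is only approximately specified (Ingster, 2001; Canonne et al., 2022; Kania et al., 2025). Issartel (2026) develops moment matching for functional estimation under LDP. We borrow this technique. We also borrow the idea of perturbing a density in directions that a given channel transmits poorly (Acharya et al., 2020; Lam-Weil et al., 2022). In one regime, our lower bound applies the two in succession.

We make three contributions.

1. *Optimal diameter.* We find the optimal $L^p$-diameter of honest non-interactive sets, up to logarithmic factors, at every privacy level. For $p=2$ and bounded $\alpha$, this recovers the main theorem of Khan and Randrianarisoa (2026) with a smaller logarithmic factor.
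2. *A second obstruction.* We show that adaptation can fail even though the testing rate is faster than the estimation rate, and we give the resulting boundary explicitly.
3. *The transition from $4r/3$ to $2r$.* We compute the boundary when $\alpha$ grows like $\log n$.

## 2 Model and assumptions

**Locally private observations.** The variables $X_1,\dots,X_n$ are independent with density $f$ on $[0,1]$. We observe reports $Z_i\sim Q_i(\cdot\mid X_i)$, drawn independently through kernels fixed in advance, with no shared randomness. The output $\sigma$-fields are countably generated. The channels are $\alpha$-LDP if $Q_i(A\mid x)\le e^\alpha Q_i(A\mid x')$ for all $i,A,x,x'$. The value $\alpha=\infty$ means no constraint. We write $P_f$ for the joint law of the reports and put
$$\Lambda=e^\alpha+e^{-\alpha}-2,\qquad N=n(\alpha^2\wedge1),\qquad\lambda_n=\log(e+N).$$
Let $\ell_n=\lambda_n^{3/2}$ if $p=2$, and $\ell_n=\lambda_n^2$ otherwise.

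**Besov classes.** Fix a boundary-corrected wavelet basis of regularity greater than $S$ (Appendix A.1), and let $K_{j_0}$ project onto its scaling functions. For $u\in\mathbb R^L$, put $|u|_p=(L^{-1}\sum_k|u_k|^p)^{1/p}$. With $u_j(f)=2^{j/2}(\langle f,\psi_{jk}\rangle)_k$, define
$$\|f\|_{B^t_{p,\infty}}=\max\Big\{\|K_{j_0}f\|_p,\ \sup_{j\ge j_0}2^{jt}|u_j(f)|_p\Big\}.$$
The class $\Sigma(t)$ consists of the densities with $\|f\|_{B^t_{p,\infty}}\le R$ and $\|f\|_\infty\le U$. For $p=2$, these are the classes of Khan and Randrianarisoa (2026).

**Benchmark rates.** For real $L\ge1$, the noise level $\sigma_L$ at resolution $L$ is given by
$$\sigma_L^2=\frac Ln+\frac{L^2}{n\Lambda},\qquad\text{so that}\qquad\frac L{2N}\le\sigma_L^2\le\frac{2L^2}N.\tag{2.1}$$
Put $\iota=1/(p\vee2)$. The analogues of the usual estimation and testing rates are
$$\delta_n(t)=\sup_{L\ge1}\big(L^{-t}\wedge\sigma_L\big)\asymp n^{-\frac t{2t+1}}\vee(n\Lambda)^{-\frac t{2t+2}},$$
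$$\rho_{n,\mathrm{test}}(r)=\sup_{L\ge1}\big(L^{-r}\wedge\sigma_LL^{-\iota/2}\big)\asymp n^{-\frac r{2r+1-\iota}}\vee(n\Lambda)^{-\frac r{2r+2-\iota}}.$$

We need a third rate. Write
$$p=q+2w,\qquad q\in\{0,2,4,\dots\},\quad0\le w<1.$$
For $t\ge r$, put $h_L=1\wedge\sigma_L$, $z_L=L^{-t}\wedge\sigma_L$, and
$$E_q=z_L^q\vee\sigma_L^qL^{-1/2},\qquad E_{q+2}=z_L^ph_L^{q+2-p}\vee\sigma_L^{q+2}L^{-1/2}.$$
In each $E_l$, the first term bounds the $l$th moment of the coefficients of a $t$-smooth density that lie below the noise level. The second term is the error with which we can estimate this moment. Define
$$d_L=\big(E_q^{1-w}E_{q+2}^w\big)^{1/p},\qquad\Delta_n(r,t)=\sup_{L\ge1}\big(L^{-r}\wedge d_L\big).\tag{2.2}$$
For $p\le2$, this simplifies to $d_L^2=z_L^ph_L^{2-p}\vee\sigma_L^2L^{-1/2}$. For every $p$,
$$z_L\vee\sigma_LL^{-\iota/2}\le d_L\le\sigma_L,\tag{2.3}$$
so $\Delta_n(r,t)\ge\delta_n(t)\vee\rho_{n,\mathrm{test}}(r)$ and $\Delta_n(r,r)=\delta_n(r)$.

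**Honest and adaptive confidence sets.** A set $C_n$ computed from the reports is honest over $\mathcal F$ if $\inf_{f\in\mathcal F}P_f(f\in C_n)\ge1-\gamma$. Unless stated otherwise, $\mathcal F=\Sigma(r)$. Its $L^p$-diameter $|C_n|_p$ is *of order $a_n$* over $\Sigma(t)$ if $\sup_{f\in\Sigma(t)}P_f(|C_n|_p>M_na_n)\to0$ whenever $M_n\to\infty$. Events involving $C_n$ are assumed measurable.

**Standing assumptions.** The constants $1\le p<\infty$, $R\ge1$, $U>1$, $\gamma\in(0,1)$ and all regularities, which lie in $(0,S)$, are fixed. If $p>2$, we assume $r\ge1/(2p)$. The level $\alpha\in(0,\infty]$ may vary with $n$ in any way such that $N\to\infty$. Constants never depend on $n$, $\alpha$ or the channels.

## 3 The adaptation boundary

Our main result identifies $\Delta_n$ as the optimal diameter.

**Theorem 3.1.** *Under the standing assumptions:*

1. *There are honest confidence sets, based on non-interactive $\alpha$-LDP reports, whose diameter is of order $\ell_n\Delta_n(r,t)$ over $\Sigma(t)$, simultaneously for all $t\in[r,S)$. Coverage holds for every $n$.*
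2. *Let $\gamma<1/2$ and $s\in[r,S)$. There is $c>0$ such that all honest confidence sets based on non-interactive $\alpha$-LDP reports satisfy*
$$\liminf_{n\to\infty}\sup_{f\in\Sigma(s)}P_f\big\{|C_n|_p\ge c\lambda_n^{-4}\Delta_n(r,s)\big\}\ge1-2\gamma.$$

Call $s>r$ *attainable* if $\Delta_n(r,s)\asymp\delta_n(s)$, and *unattainable* if $\Delta_n(r,s)\gtrsim N^c\delta_n(s)$ for some $c>0$. By Theorem 3.1, one set adapts to $r$ and to all attainable regularities, with the factor $\ell_n$. For $\gamma<1/2$, no honest set adapts to an unattainable regularity, whatever power of $\lambda_n$ is allowed.

**Theorem 3.2.** *Suppose that $\alpha$ is bounded, and put $\beta=1$, or that $\alpha=\infty$, and put $\beta=1/2$. Let $s>r$ and $y=s/\{2(s-r)\}$. Then $s$ is attainable if*
$$(1-w)\min\{q(s+\beta),y\}+w\min\{p(s+\beta),y\}\ge\beta p,\tag{3.1}$$
*and unattainable otherwise.*

Under the standing assumptions, (3.1) specialises as follows.

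| Norm | Bounded $\alpha$ | No privacy |
|---|---|---|
| $1\le p<2$ | $\frac2p-1\le s\le\frac{4r}3$ | $\frac1p-\frac12\le s\le2r$ |
| $p$ even, or $p>2$ and $r\ge1$ | $s\le\frac{2pr}{2p-1}$ | $s\le\frac{pr}{p-1}$ |
| $p=3$ | $\frac15\le s\le\frac{6r}5$ and $4(s-r)(2-s)\le s$ | $s\le\frac{3r}2$ |

The middle row contains the boundary $4r/3$ for $p=2$ and the range found by Carpentier (2013). The other rows contain constraints that a comparison of $\delta_n(s)$ with $\rho_{n,\mathrm{test}}(r)$ does not detect. In total variation under bounded privacy, no $s>r$ is attainable if $r<3/4$. If $r=0.9$, the regularities in $[1,1.2]$ are attainable and those in $(0.9,1)$ are not.

**Theorem 3.3.** *Let $\alpha=\kappa\log n$ with $\kappa>0$, and suppose that $p$ is even or $r\ge1$. Then $s>r$ is attainable if $s\le s^\ast$, and unattainable otherwise, where*
$$s^\ast=\begin{cases}\dfrac{2r}{2-\iota},&\kappa\le\dfrac{2-\iota}{4r+2-\iota},\\[3mm]\dfrac{(1+\kappa)r}{2-\iota-2\kappa r},&\dfrac{2-\iota}{4r+2-\iota}\le\kappa\le\dfrac1{2r+1-\iota},\\[3mm]\dfrac r{1-\iota},&\kappa\ge\dfrac1{2r+1-\iota}.\end{cases}$$

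For $p=2$, the three values are $4r/3$, $2r(1+\kappa)/(3-4\kappa r)$ and $2r$. When $1/(2r+1)\le\kappa<2/(4r+1)$, every rate $\delta_n(t)$ with $t\ge r$ has its non-private order. Privacy nevertheless still shortens the range of adaptation. Theorems 3.2 and 3.3 are proved in Appendix D.

## 4 Smoothness testing

Fix $s>r$, and let $H_1(\rho)$ be the set of $f\in\Sigma(r)$ with $\operatorname{dist}_p(f,\Sigma(s))\ge\rho$, where $\operatorname{dist}_p$ is the $L^p$ distance.

**Proposition 4.1.** *Suppose that $\Delta_n(r,s)\ge\lambda_n^4\delta_n(s)$. There is $c>0$ such that, with $\rho_n=c\lambda_n^{-3}\Delta_n(r,s)$, all non-interactive $\alpha$-LDP channels and all tests $\Psi_n$ satisfy*
$$\liminf_{n\to\infty}\Big[\sup_{f\in\Sigma(s)}P_f(\Psi_n=1)+\sup_{f\in H_1(\rho_n)}P_f(\Psi_n=0)\Big]\ge1.$$

The proof is in Appendix C. In general it puts a prior on the null as well as on the alternative. A smooth density may carry a few coefficients close to the noise level. These contribute little to its $L^p$ norm, but they can balance the higher moments of a much larger perturbation. When the smooth class has no room for enough such coefficients, we first add more of them in directions where the channels cannot detect them, and then match moments.

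We pass to confidence sets by the usual reduction (Giné and Nickl, 2016). Given an honest $C_n$, reject if $C_n\cap\Sigma(s)=\varnothing$ or $|C_n|_p\ge\rho_n$. Under $H_1(\rho_n)$, acceptance implies $f\notin C_n$, so the type-II error is at most $\gamma$. The type-I error is at most $\gamma+\sup_{f\in\Sigma(s)}P_f(|C_n|_p\ge\rho_n)$. This proves the second statement of Theorem 3.1 along those $n$ for which $\Delta_n(r,s)\ge\lambda_n^4\delta_n(s)$. Along the remaining $n$, it follows from the estimation bound of Lemma C.6.

## 5 The construction

As in Robins and van der Vaart (2006), we estimate the loss of a preliminary estimator on independent data. At each level we estimate the two even moments of the error that surround $p$, and combine them by Hölder's inequality.

Treat the scaling functions as a level $j_0-1$, so that level $j$ has $L=2^{j\vee j_0}$ functions $\psi_{jk}$ and $u_j(f)=L^{1/2}(\langle f,\psi_{jk}\rangle)_k$. For $u\in\mathbb R^L$, put $g_{j,u}=L^{-1/2}\sum_ku_k\psi_{jk}$. Let $J$ be the least integer above $j_0$ with $2^{-Jr}\le N^{-1/2}$.

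Assign $q+3$ groups of individuals to each level $j<J$. The groups are disjoint and have a common size $m\asymp n/\lambda_n$. Each individual releases an unbiased private estimate of $u_j(f)$ for their own level (Appendix A.2). Denote the group averages by $\widehat u_j^{(0)},\dots,\widehat u_j^{(q+2)}$.

The centre is $\widetilde f=\sum_{j<J}g_{j,\widetilde u_j}$, where $\widetilde u_j=0$ if $\lambda_n\sigma_L>1$, and otherwise
$$\widetilde u_{jk}=\operatorname{sgn}\big(\widehat u^{(0)}_{jk}\big)\big(|\widehat u^{(0)}_{jk}|-A_1\lambda_n\sigma_L\big)^+.$$
For $l\in\{q,q+2\}$, with an empty product equal to one, put
$$\widehat T_{j,l}=\frac1L\sum_k\prod_{i=1}^l\big(\widehat u^{(i)}_{jk}-\widetilde u_{jk}\big),\qquad\overline T_{j,l}=\widehat T_{j,l}^{\,+}+A_2(\lambda_n\sigma_L)^lL^{-1/2}.$$
With the constants $C_\psi$ and $R'$ of Appendix A.1, let
$$\widehat R_j=R'L^{-r}\wedge\big(\overline T_{j,q}^{\,1-w}\,\overline T_{j,q+2}^{\,w}\big)^{1/p},\qquad\widehat R=C_\psi\sum_{j<J}\widehat R_j+\frac{C_\psi R\,2^{-Jr}}{1-2^{-r}}.$$
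For $p=2$, replace the first term of $\widehat R$ by $(\sum_{j<J}\widehat R_j^2)^{1/2}$. The confidence set is
$$C_n=\{g\in\Sigma(r):\|g-\widetilde f\|_p\le\widehat R\}$$
if $N\ge N_0$, and $C_n=\Sigma(r)$ otherwise.

**Theorem 5.1.** *For sufficiently large constants $A_1,A_2,N_0$, the set $C_n$ is honest for every $n$. For each $t\in[r,S)$, $\widehat R=O_{P_f}\{\ell_n\Delta_n(r,t)\}$ uniformly over $\Sigma(t)$.*

The proof is in Appendix B. Since $|C_n|_p\le2\widehat R$ for $N\ge N_0$, this gives the first statement of Theorem 3.1.

## 6 Beyond the boundary: adaptation under separation

When $s$ is unattainable, one can give up coverage near the smooth class, as in Bull and Nickl (2013) and Khan and Randrianarisoa (2026). The rate $\Delta_n$ also determines the width of the region to be removed.

**Theorem 6.1.** *Let $s>r$ and $\rho_n/\{\ell_n\Delta_n(r,s)\}\to\infty$. There are non-interactive $\alpha$-LDP confidence sets, honest over $\Sigma(s)\cup H_1(\rho_n)$, with diameter of order $\ell_n\delta_n(s)$ over $\Sigma(s)$ and of order $\ell_n\delta_n(r)$ over $H_1(\rho_n)$. If $s$ is unattainable and $\gamma<1/2$, no such sets exist when $\rho_n=o\{\lambda_n^{-3}\Delta_n(r,s)\}$.*

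The proof is in Appendix E.

## 7 Discussion

Two separate effects limit honest private inference. A rough perturbation may be too weak to detect, which produces the boundary $4r/3$ and its extensions. It may also be detectable but indistinguishable from a smooth perturbation. The second effect does not alter the rate for even $p$ or for $s\ge1$ (Appendix D). This is why it does not appear in $L^2$.

Our upper and lower bounds differ by a power of $\log N$, which we have not optimised; see Cai et al. (2025) for the logarithmic cost of adaptive estimation. For $p>2$ and $r<1/(2p)$, the construction remains valid, but we do not claim that it is optimal. Channels with shared randomness or interaction, which permit faster testing (Acharya et al., 2020; Butucea et al., 2023), are outside our model.

## References

Acharya, J., Canonne, C. L. and Tyagi, H. (2020). Inference under information constraints I: lower bounds from chi-square contraction. *IEEE Trans. Inform. Theory* 66.

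Bull, A. D. and Nickl, R. (2013). Adaptive confidence sets in $L^2$. *Probab. Theory Related Fields* 156.

Butucea, C., Dubois, A., Kroll, M. and Saumard, A. (2020). Local differential privacy: elbow effect in optimal density estimation and adaptation over Besov ellipsoids. *Bernoulli* 26.

Butucea, C., Rohde, A. and Steinberger, L. (2023). Interactive versus noninteractive locally differentially private estimation: two elbows for the quadratic functional. *Ann. Statist.* 51.

Cai, T. T., Chakraborty, A. and Vuursteen, L. (2025). The cost of adaptation under differential privacy: optimal adaptive federated density estimation. arXiv:2512.14337.

Cai, T. T. and Low, M. G. (2006). Adaptive confidence balls. *Ann. Statist.* 34.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

Canonne, C. L., Jain, A., Kamath, G. and Li, J. (2022). The price of tolerance in distribution testing. *COLT*.

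Canonne, C. L. and Lyu, H. (2022). Uniformity testing in the shuffle model: simpler, better, faster. arXiv:2108.08987.

Carpentier, A. (2013). Honest and adaptive confidence sets in $L_p$. *Electron. J. Stat.* 7.

Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. *Appl. Comput. Harmon. Anal.* 1.

Duchi, J. C., Jordan, M. I. and Wainwright, M. J. (2018). Minimax optimal procedures for locally private estimation. *J. Amer. Statist. Assoc.* 113.

Giné, E. and Nickl, R. (2016). *Mathematical Foundations of Infinite-Dimensional Statistical Models.* Cambridge University Press.

Ingster, Yu. I. (2001). Testing a hypothesis which is close to a simple hypothesis. *Theory Probab. Appl.* 45.

Issartel, Y. (2026). Functional estimation under local differential privacy: general lower bounds and applications to entropy and power sums. arXiv:2611.25063.

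Kania, L., Manole, T., Wasserman, L. and Balakrishnan, S. (2025). Testing imprecise hypotheses. Preprint.

Khan, A. and Randrianarisoa, T. (2026). Adaptive confidence sets for nonparametric density estimation under local differential privacy. arXiv:2610.15982.

Lam-Weil, J., Laurent, B. and Loubes, J.-M. (2022). Minimax optimal goodness-of-fit testing for densities and multinomials under a local differential privacy constraint. *Bernoulli* 28.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Ann. Statist.* 17.

Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* 34.

Wang, T., Blocki, J., Li, N. and Jha, S. (2017). Locally differentially private protocols for frequency estimation. *USENIX Security*.

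Ye, M. and Barg, A. (2018). Optimal schemes for discrete distribution estimation under locally differential privacy. *IEEE Trans. Inform. Theory* 64.

## Notation

For vectors, $\|\cdot\|_{\ell^p}$ is the unnormalised norm, $|\cdot|_\infty$ is the maximum norm, and $|u|_0^0=1$ by convention. The $e_k$ are the coordinate vectors. The symbol $\preceq$ denotes the positive semidefinite order. The positive constants $c$ and $C$ may change from line to line, and $N$ is assumed sufficiently large.

## A Privacy mechanism and adaptive estimation

### A.1 Wavelets

We use the orthonormal basis of Cohen et al. (1993); see Giné and Nickl (2016, Section 4.3.5). The wavelets at levels $j\ge j_0$ integrate to zero. There is a constant $C_\psi$ such that, at each level $j\ge j_0-1$,
$$\Big\|\sum_k|\psi_{jk}|\Big\|_\infty\le C_\psi L^{1/2},\qquad\|\psi_{jk}\|_1\le C_\psi L^{-1/2}.\tag{A.1}$$
Consequently, for every $1\le a\le\infty$,
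$$\|g_{j,u}\|_a\le C_\psi|u|_a,\qquad|u_j(f)|_a\le C_\psi\|f\|_a.\tag{A.2}$$
The cases $a=1$ and $a=\infty$ are immediate from (A.1), and the others follow by interpolation. Put $R'=R\vee C_\psi U2^{j_0S}$. Every $f\in\Sigma(t)$ satisfies $|u_j(f)|_p\le R'L^{-t}$ and $|u_j(f)|_\infty\le C_\psi U$ at all levels.

### A.2 A release for every privacy level

We round the wavelet vector to a random symbol and apply the optimised unary encoding of Wang et al. (2017). Given $X=x$, draw $V\in\{0,\pm1,\dots,\pm L\}$ with
$$P(V=\pm k\mid x)=\frac{\{\pm\psi_{jk}(x)\}^+}{C_\psi L^{1/2}},$$
putting the remaining mass at zero. Let $\pi=1/(e^\alpha+1)$. Given $V$, draw independent bits $B_v$, $v\in\{\pm1,\dots,\pm L\}$, with mean $1/2$ if $v=V$ and mean $\pi$ otherwise. Release
$$Y_k=\frac{C_\psi L}{1/2-\pi}(B_k-B_{-k}),\qquad1\le k\le L.$$

**Lemma A.1.** *The release is $\alpha$-LDP. If $\|f\|_\infty\le U$, then*
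$$\mathbb EY=u_j(f),\qquad\operatorname{Cov}(Y)\preceq Cn\sigma_L^2I,\qquad|Y|_\infty\le CL(1+\Lambda^{-1/2}).$$

*Proof.* Let $\alpha<\infty$. For every value of $V$, the density of the bits with respect to their law under $V=0$ takes values in $[1/\{2(1-\pi)\},1/(2\pi)]$. The same holds after averaging over $V$ given $x$. The ratio of the endpoints is $e^\alpha$, which proves privacy.

For every $\alpha$, we have $\mathbb E(Y_k\mid V)=C_\psi L(\mathbb 1\{V=k\}-\mathbb 1\{V=-k\})$, which gives the mean. By (A.1), $P(|V|=k)\le U/L$. The vector $\mathbb E(Y\mid V)$ has at most one non-zero coordinate, so its second-moment matrix is at most $C_\psi^2UL\,I$. Given $V$, the coordinates of $Y$ are independent, with
$$\operatorname{Var}(Y_k\mid V)\le\frac{C_\psi^2L^2}{(1/2-\pi)^2}\big(2\pi+\mathbb 1\{|V|=k\}\big).$$
Finally, $(1/2-\pi)^{-2}=4(1+4/\Lambda)$ and $\pi(1/2-\pi)^{-2}\le8/\Lambda$. These give $\operatorname{Cov}(Y)\preceq C(L+L^2/\Lambda)I$ and the bound on $|Y|_\infty$. ∎

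### A.3 The centre

Write $v_j=u_j(f)-\widetilde u_j$.

**Lemma A.2.** *Let $A_1$ be large and $f\in\Sigma(t)$, $t\ge r$. There is an event $\mathcal E$ of probability at least $1-1/N$, determined by the groups with index $0$, on which, for all $j<J$,*
$$|v_j|_p\le R'L^{-t},\qquad|v_j|_\infty\le C\lambda_nh_L,\qquad|v_j|_p\le C\lambda_nz_L.\tag{A.3}$$
*On this event, $\|\widetilde f-f\|_p\le C\ell_n\delta_n(t)$.*

*Proof.* Let $\mathcal E$ be the event that $|\widehat u_j^{(0)}-u_j(f)|_\infty\le A_1\lambda_n\sigma_L$ at every level $j<J$ with $\lambda_n\sigma_L\le1$. At such a level, each coordinate of this difference is a sum of independent centred terms with total variance at most $C\lambda_n\sigma_L^2$. Each term is bounded by
$$\frac{CL(1+\Lambda^{-1/2})}m\le C\lambda_n\big(\sigma_L^2+\sigma_Ln^{-1/2}\big)\le C\sigma_L.$$
Bernstein's inequality bounds the failure probability of one coordinate by $2e^{-cA_1\lambda_n}$. There are $2^J\le CN^{1/(2r)}$ coordinates, so $P_f(\mathcal E^c)\le1/N$ for large $A_1$.

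On $\mathcal E$, each $\widetilde u_{jk}$ lies between $0$ and $u_{jk}(f)$. This gives the first bound in (A.3), and also $|v_j|_\infty\le C_\psi U$. If $\lambda_n\sigma_L\le1$, we also have $|v_j|_\infty\le2A_1\lambda_n\sigma_L$. If not, $\lambda_nh_L\ge1$. The second bound follows in both cases, and the third follows from the first two.

For the last claim, note that $z_L\le\delta_n(t)$ and $J\le C\lambda_n$. Sum over the levels using (A.2), or Parseval's identity if $p=2$. The levels $j\ge J$ contribute at most
$$\frac{C_\psi R\,2^{-Jr}}{1-2^{-r}}\lesssim N^{-1/2}\lesssim\delta_n(t).\tag{A.4}$$
∎

## B Confidence set based on even moments

**Lemma B.1.** *Condition on the groups with index $0$. For $l\in\{q,q+2\}$, the statistic $\widehat T_{j,l}$ has mean $|v_j|_l^l$. On $\mathcal E$, its variance is at most $C\lambda_n^{2l-1}\sigma_L^{2l}/L$.*

*Proof.* The case $l=0$ is trivial. Otherwise write $\widehat u_j^{(i)}-\widetilde u_j=v_j+\chi^{(i)}$. The vectors $\chi^{(i)}$ are independent and centred, with a common covariance $\Gamma\preceq C\lambda_n\sigma_L^2I$. Expanding the product gives
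$$\widehat T_{j,l}=\sum_{\mathcal I\subseteq\{1,\dots,l\}}\frac1L\sum_kv_{jk}^{\,l-|\mathcal I|}\prod_{i\in\mathcal I}\chi^{(i)}_k.$$
The term $\mathcal I=\varnothing$ equals $|v_j|_l^l$. The other terms are centred and uncorrelated. A term with $|\mathcal I|=a\ge1$ has variance
$$\frac1{L^2}\sum_{k,k'}v_{jk}^{l-a}v_{jk'}^{l-a}(\Gamma_{kk'})^a\le\frac1L\|\Gamma\|_{\mathrm{op}}^a\,|v_j|_\infty^{2(l-a)},$$
because the entrywise power of $\Gamma$ is a principal submatrix of $\Gamma^{\otimes a}$. Now use $|v_j|_\infty\le C\lambda_n\sigma_L$. ∎

*Proof of Theorem 5.1.* Let $\mathcal E_A$ be the event that $\mathcal E$ holds and
$$\big|\widehat T_{j,l}-|v_j|_l^l\big|\le A(\lambda_n\sigma_L)^lL^{-1/2}\qquad\text{for all }j<J,\ l\in\{q,q+2\}.$$
By Lemma B.1, Chebyshev's inequality and $J\le C\lambda_n$, we have $P_f(\mathcal E_A)\ge1-1/N-C/A^2$, uniformly over $\Sigma(r)$. Choose $A_2$ and $N_0$ so that this is at least $1-\gamma$ for $A=A_2$ and $N\ge N_0$.

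Hölder's inequality gives $|v_j|_p^p\le(|v_j|_q^q)^{1-w}(|v_j|_{q+2}^{q+2})^w$. On $\mathcal E_{A_2}$, this and (A.3) yield $|v_j|_p\le\widehat R_j$ for every $j<J$. By (A.2), or Parseval's identity if $p=2$, we obtain $\|f-\widetilde f\|_p\le\widehat R$. This proves honesty.

Now let $f\in\Sigma(t)$. On $\mathcal E$, (A.3) gives
$$|v_j|_q^q\le(C\lambda_n)^qz_L^q,\qquad|v_j|_{q+2}^{q+2}\le|v_j|_p^p\,|v_j|_\infty^{q+2-p}\le(C\lambda_n)^{q+2}z_L^ph_L^{q+2-p}.$$
On $\mathcal E_A$, therefore, $\overline T_{j,l}\le C_A\lambda_n^lE_l$, and
$$\widehat R_j\le C_A\lambda_n(L^{-r}\wedge d_L)\le C_A\lambda_n\Delta_n(r,t).$$
Summing over the levels and using (A.4) gives $\widehat R\le C_A\ell_n\Delta_n(r,t)$ on $\mathcal E_A$. Since $A$ is arbitrary, the claim follows. ∎

## C Lower bounds for smoothness testing and adaptation

Fix the channels and a level $j$. Write $L=2^j$, $\sigma=\sigma_L$, $h=h_L$ and $g_u=g_{j,u}$. We assume $j\asymp\lambda_n$, and verify this when the level is chosen.

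### C.1 Information carried by the channels

Let $\mu_i$ be the law of $Z_i$ when $X_i$ is uniform, and put $\mathcal T_ig(z)=\mathbb E\{g(X_i)\mid Z_i=z\}$ under that law. If $X_i$ has density $f$, then $Z_i$ has density $\mathcal T_if$ with respect to $\mu_i$. Define a positive semidefinite matrix $G$ by
$$u^\top Gu'=\sum_{i=1}^n\int\mathcal T_ig_u\,\mathcal T_ig_{u'}\,d\mu_i.$$
The next lemma sharpens the trace bound of Khan and Randrianarisoa (2026) for large $\alpha$.

**Lemma C.1.** *One has $\operatorname{tr}G\le2L/\sigma^2$.*

*Proof.* Conditional expectation contracts $L^2$, so $\sum_k\int(\mathcal T_i\psi_{jk})^2d\mu_i\le L$. If $\alpha<\infty$, then $Q_i(\cdot\mid x)$ has a jointly measurable density $\mathsf q(z\mid x)$ with respect to $\mu_i$. For almost every $z$, it satisfies $\int\mathsf q\,dx=1$ and $e^{-\alpha}\le\mathsf q\le e^\alpha$ for almost every $x$. Integrating $(e^\alpha-\mathsf q)(\mathsf q-e^{-\alpha})\ge0$ over $x$ gives $\int(\mathsf q-1)^2dx\le\Lambda$. Since $\mathcal T_i\psi_{jk}(z)=\langle\mathsf q(z\mid\cdot)-1,\psi_{jk}\rangle$, Bessel's inequality gives $\sum_k(\mathcal T_i\psi_{jk})^2\le\Lambda$. Hence $\operatorname{tr}G\le n(L\wedge\Lambda)/L\le2L/\sigma^2$. ∎

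We use one of two orthogonal projections $\Pi$ of rank $L/2$. The *coordinate projection* keeps the coordinates with the $L/2$ smallest values of $G_{kk}$. The *spectral projection* keeps eigenvectors for the $L/2$ smallest eigenvalues of $G$. By Lemma C.1,
$$(\Pi G\Pi)_{kk}\le\frac4{\sigma^2}\ \text{ for both},\qquad\Pi G\Pi\preceq\frac4{\sigma^2}I\ \text{ for the spectral projection}.\tag{C.1}$$

For $\xi\in\mathbb R^L$, put $f_\xi=1+g_{\Pi\xi}$. Call $\xi$ *admissible* if $\|g_{\Pi\xi}\|_\infty\le\{1\wedge(U-1)\}/4$. If $\xi$ is admissible and $|\Pi\xi|_p\le L^{-t}$, then $f_\xi\in\Sigma(t)$. The sum of two admissible vectors also defines a density. For random $\xi$, let $\overline P_\xi=\mathbb EP_{f_\xi}$, where $f_\xi$ is replaced by the uniform density whenever it is not a density.

Call a random vector *small* if its coordinates are independent, symmetric and bounded by $h/\lambda_n$. Since $\sum_l\Pi_{kl}^2\le1$, Hoeffding's inequality and (A.2) give
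$$P(\xi\text{ is not admissible})\le2Le^{-c\lambda_n^2}=o(1/L)\quad\text{for every small }\xi.\tag{C.2}$$

### C.2 Two indistinguishability lemmas

**Lemma C.2.** *Let $\xi$ and $\xi'$ be small, each with identically distributed coordinates. Suppose that $\xi_1$ and $\xi_1'$ have the same moments up to order $2j$. For either projection, $\|\overline P_\xi-\overline P_{\xi'}\|_{\mathrm{TV}}\to0$.*

*Proof.* Replace the coordinates of $\xi$ by those of $\xi'$ one at a time. At step $k$, condition on the other coordinates, and let $\xi^\circ$ be the resulting vector with $k$th coordinate zero. Suppose that $\xi^\circ$ is admissible, and put $f=f_{\xi^\circ}$, so that $\mathcal T_if\ge1/2$.

For $|x|\le h/\lambda_n$, the vector $xe_k$ is admissible. The likelihood ratio of the reports under $f_{\xi^\circ+xe_k}$ with respect to $P_f$ is
$$\prod_{i=1}^n(1+xW_i)=\sum_{l=0}^nx^lS_l,\qquad W_i=\frac{\mathcal T_ig_{\Pi e_k}(Z_i)}{\mathcal T_if(Z_i)},$$
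where $S_l$ is the $l$th elementary symmetric polynomial in the $W_i$. Under $P_f$, the $W_i$ are independent and centred, and $\sum_i\mathbb EW_i^2\le8/\sigma^2$ by (C.1). Distinct monomials are orthogonal, so $\mathbb ES_l^2\le(8/\sigma^2)^l$.

Now average over the two laws of $x$. The terms with $l\le2j$ cancel, so the conditional total variation distance is at most
$$\sum_{l>2j}\Big(\frac{\sqrt8\,h}{\lambda_n\sigma}\Big)^l\le\sum_{l>2j}2^{-l}=L^{-2}.$$
By (C.2), each step costs $L^{-2}+o(1/L)$. There are $L$ steps. ∎

The second lemma is a second-moment bound around an arbitrary admissible base point. This uniformity allows us to combine it with Lemma C.2.

**Lemma C.3.** *Let $\Pi$ be the spectral projection. Let $\xi^\circ$ be deterministic and admissible, and let $\eta$ be small with*
$$\mathbb E\eta_k^2\le v:=2\sigma^2L^{-1/2}\lambda_n^{-2}\quad\text{for all }k.$$
*Then $\|\overline P_{\xi^\circ+\eta}-\overline P_{\xi^\circ}\|_{\mathrm{TV}}\to0$, uniformly in $\xi^\circ$ and in the law of $\eta$.*

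*Proof.* Put $f=f_{\xi^\circ}$ and define matrices $K_i$ by
$$u^\top K_iu'=\int\frac{\mathcal T_ig_{\Pi u}\,\mathcal T_ig_{\Pi u'}}{\mathcal T_if}\,d\mu_i.$$
Their sum satisfies $0\preceq K\preceq2\Pi G\Pi\preceq8\sigma^{-2}I$. Let $\mathcal A$ be the set of admissible $\eta$ with
$$|K\eta|_\infty\le\lambda_n/h,\qquad\|\eta\|_{\ell^2}^2\le\lambda_nLv.$$
By (C.2), Hoeffding's inequality and Markov's inequality,
$$P(\mathcal A^c)\le o(1)+2Le^{-\lambda_n^4/128}+\lambda_n^{-1}\to0.$$
It therefore suffices to treat the prior conditioned on $\mathcal A$. Let $\mathcal L$ be the likelihood ratio of its mixture with respect to $P_f$.

For $\eta,\eta'\in\mathcal A$, the product of the two likelihood ratios has expectation $\prod_i(1+\eta^\top K_i\eta')$. Each factor is non-negative, so the product is at most $\exp(\eta^\top K\eta')$. Fix $\eta'\in\mathcal A$ and integrate over the unconditioned law of $\eta$. Symmetry and the bound $\cosh x\le1+x^2$ for $|x|\le1$ give
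$$\mathbb E_\eta e^{\eta^\top K\eta'}\le\exp\big(v\|K\eta'\|_{\ell^2}^2\big)\le\exp\big(64\sigma^{-4}\lambda_nLv^2\big)=\exp(256\lambda_n^{-3}).$$
Hence $\mathbb E_f\mathcal L^2\le P(\mathcal A)^{-2}\exp(256\lambda_n^{-3})\to1$, which implies the claim. ∎

### C.3 The priors

**Lemma C.4.** *Let $0<\zeta\le1$ and $\zeta^{q+2}\le\mu\le\zeta^q$. Put*
$$a=(\mu/\zeta^q)^{1/2}\in[\zeta,1],\qquad\omega=c_qj^{-q-2}(\zeta/a)^q,$$
*where $c_q\in(0,1]$ is a sufficiently small constant. There are symmetric probability measures $\nu_0,\nu_1$ on $[-1,1]$, with equal moments up to order $2j$, such that*
$$\nu_0(\{0\})\ge\tfrac12,\quad\nu_0(|x|>\zeta)\le\mu,\quad\nu_1(|x|\ge a)\ge\omega,\quad\int|x|^pd\nu_1\le\omega a^p+\zeta^p+\mu.$$

*Proof.* Put $k=q/2$ and $y_i=i\zeta^2/(k+1)$ for $0\le i\le k$. Let $b_i$ be the value at $a^2$ of the $i$th Lagrange polynomial for these nodes. Then $\sum_i|b_i|\le C(a/\zeta)^q$.

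Let $P$ be a polynomial of degree at most $j$. Markov's inequality states that $\sup_{[0,1]}|P'|\le2j^2\sup_{[0,1]}|P|$. Together with the interpolation remainder formula, it gives
$$\Big|P(a^2)-\sum_ib_iP(y_i)\Big|\le a^{2k+2}\sup_{[0,1]}|P^{(k+1)}|\le(2j^2a^2)^{k+1}\sup_{[0,1]}|P|.$$
By the Hahn–Banach and Riesz theorems, the functional on the left is represented on these polynomials by a signed measure $\tau'$ on $[0,1]$ of total mass $|\tau'|([0,1])\le(2j^2a^2)^{k+1}$. Thus $\tau=\tau'+\sum_ib_i\delta_{y_i}$ has the same moments as the point mass $\delta_{a^2}$ up to order $j$. Moreover,
$$\omega\sum_i|b_i|\le Cc_q,\qquad\omega|\tau'|([0,1])\le2^{k+1}c_q\mu.$$
For small $c_q$, this gives $\omega|\tau|([0,1])\le1/2$ and $\omega|\tau|((\zeta^2,1])\le\mu$.

The positive measures $\omega\tau^+$ and $\omega(\delta_{a^2}+\tau^-)$ have the same moments up to order $j$, and the same mass, which is at most $1/2$. Complete both to probability measures with an atom at zero. Let $\nu_0$ and $\nu_1$ be the corresponding laws of $\pm\sqrt y$, with an independent uniform sign. They have all the stated properties. ∎

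**Lemma C.5.** *Let $\xi$ have independent, identically distributed, symmetric coordinates with $|\xi_1|\le b$.*

1. *If $p\ge2$ or $\Pi$ is the coordinate projection, then $\mathbb E|\Pi\xi|_p^p\le C\,\mathbb E|\xi_1|^p$.*
2. *If $P(|\xi_1|\ge ab)\ge\omega$, with $0<a\le1$ and $\omega a^2L\to\infty$, then $|\Pi\xi|_p\ge ab\,\omega^{1/p}/64$ with probability tending to one.*

*Proof.* The first claim is clear for the coordinate projection. For $p\ge2$, the inequalities of Khintchine and Jensen give
$$\mathbb E|(\Pi\xi)_k|^p\le C\,\mathbb E\Big(\sum_l\Pi_{kl}^2\xi_l^2\Big)^{p/2}\le C\,\mathbb E|\xi_1|^p.$$

For the second claim, at least $L/4$ indices have $\Pi_{kk}\ge1/4$, because $\operatorname{tr}\Pi=L/2$. Let $\mathcal S$ consist of those among them with $|\xi_k|\ge ab$. Then $|\mathcal S|\ge\omega L/8$ with probability tending to one.

Condition on all the $|\xi_k|$, and put $W=\sum_{k\in\mathcal S}\operatorname{sgn}(\xi_k)(\Pi\xi)_k$. Its mean is at least $ab|\mathcal S|/4$. Its variance is at most $2\sum_{k\in\mathcal S}\sum_l\Pi_{kl}^2\xi_l^2\le2b^2|\mathcal S|$. Therefore $W\ge ab|\mathcal S|/8$, except with conditional probability at most $128/(a^2|\mathcal S|)$. Hölder's inequality, $W\le|\mathcal S|^{1-1/p}\|\Pi\xi\|_{\ell^p}$, completes the proof. ∎

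### C.4 Proofs of the lower bounds

*Proof of Proposition 4.1.* Write $\Delta=\Delta_n(r,s)$. We first choose the level. If $p>2$, let $L_1$ solve $\sigma_{L_1}=1$. By (2.3) and $r\ge1/(2p)$, we have $d_{L_1}\ge L_1^{-r}$, so the supremum in (2.2) may be restricted to $L\le L_1$.

Rounding a maximiser down to a power of two changes all quantities by bounded factors. We obtain $L=2^j$ with
$$D:=L^{-r}\wedge d_L\asymp\Delta,\qquad\text{and }h=\sigma\text{ if }p>2.$$
By (2.1) and (2.3), $L^{-r}\wedge(L/\sqrt N)\gtrsim\delta_n(s)\gtrsim N^{-s/(2s+1)}$. Thus $L$ lies between two positive powers of $N$, and $j\asymp\lambda_n$. Also $z_L\le\delta_n(s)\le\lambda_n^{-4}\Delta=o(\sigma)$, so
$$z_L=L^{-s}\le\lambda_n^{-4}\Delta.\tag{C.3}$$

We construct small vectors $\xi^0,\xi^1$ such that $\|\overline P_{\xi^0}-\overline P_{\xi^1}\|_{\mathrm{TV}}\to0$ and, with probability tending to one,
$$|\Pi\xi^0|_p\le L^{-s},\qquad c\lambda_n^{-3}D\le|\Pi\xi^1|_p\le L^{-r}.\tag{C.4}$$
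Put $\zeta=z_L/h$, $\epsilon=L^{-1/2}$ and $b=hD/(\lambda_nd_L)\le h/\lambda_n$. By passing to subsequences, we may assume that one of the following cases holds for all $n$.

*Case 1a: $p\le2$ and $d_L=\sigma L^{-1/4}$.* By (C.3), this case always holds for $p=2$. Use the spectral projection. Take $\xi^0=0$ and $\xi^1_k=\pm D/\lambda_n$ with independent uniform signs. The vector $\xi^1$ is small because $D\le h$, and Lemma C.3 applies because $D\le\sigma L^{-1/4}$. We have $|\Pi\xi^1|_p\le|\xi^1|_2\le L^{-r}$. Lemma C.5, with bound $D/\lambda_n$ and $a=\omega=1$, gives the lower bound in (C.4).

*Case 1b: $p>2$ and $\zeta^q\le\epsilon$.* Here $d_L=\sigma\epsilon^{1/p}$. Use the spectral projection and $\xi^0=0$. Let the $\xi^1_k$ be independent, equal to $\pm b$ with probability $\epsilon/2$ each, and zero otherwise. Lemma C.3 applies. Since $\mathbb E|\xi^1_1|^p=(D/\lambda_n)^p$, (C.4) follows from Markov's inequality and Lemma C.5 with $a=1$ and $\omega=\epsilon$.

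In the remaining cases, put $\mu=\zeta^p\vee\epsilon$. If $p<2$, the failure of Case 1a means that $\zeta^ph^2>\sigma^2\epsilon$, so $\mu=\zeta^p$. For both $p<2$ and $p>2$, we have
$$\zeta^{q+2}\le\zeta^p\le\mu\le\zeta^q,\qquad(d_L/h)^p=\zeta^{q(1-w)}\mu^w\ge\mu.$$
Take $a,\omega,\nu_0,\nu_1$ from Lemma C.4. Let $\xi'/b$ and $\xi^1/b$ have independent coordinates with laws $\nu_0$ and $\nu_1$, respectively. Lemma C.2 gives
$$\|\overline P_{\xi'}-\overline P_{\xi^1}\|_{\mathrm{TV}}\to0.\tag{C.5}$$
The definitions of $a$ and $\omega$ give
$$\omega a^p=c_qj^{-q-2}(d_L/h)^p,\qquad\omega a^2L\ge c_qj^{-q-2}\mu L\to\infty.$$
Hence $\mathbb E|\xi^1_1|^p\le3(D/\lambda_n)^p$. Since $(q+2)/p\le2$, also $ab\,\omega^{1/p}\gtrsim\lambda_n^{-3}D$. With the projections chosen below, Lemma C.5 and Markov's inequality prove the bounds on $\xi^1$ in (C.4). It remains to define $\xi^0$.

*Case 2: $\mu=\zeta^p$.* Use the coordinate projection and $\xi^0=\xi'$. Then
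$$\mathbb E|\xi^0_1|^p\le b^p(\zeta^p+\mu)\le2(L^{-s}/\lambda_n)^p,$$
which gives the first bound in (C.4). Indistinguishability is (C.5).

*Case 3: $p>2$ and $\zeta^p<\epsilon<\zeta^q$.* Now $\xi'$ need not define a smooth density. Use the spectral projection and put $\xi^0_k=\xi'_k\mathbb 1\{|\xi'_k|\le b\zeta\}$. Since $|\xi^0_k|\le L^{-s}/\lambda_n$, Lemma C.5 gives the first bound in (C.4).

Given $\xi^0$, the vector $\eta=\xi'-\xi^0$ is small. Its $k$th coordinate vanishes if $\xi^0_k\ne0$. Otherwise its conditional variance is at most
$$\frac{b^2\nu_0(|x|>\zeta)}{\nu_0(\{0\})}\le2\sigma^2L^{-1/2}\lambda_n^{-2}.$$
Apply Lemma C.3 conditionally on $\xi^0$, and use (C.2). This gives $\|\overline P_{\xi^0}-\overline P_{\xi'}\|_{\mathrm{TV}}\to0$, which together with (C.5) proves indistinguishability.

*Conclusion.* By (C.2) and (C.4), $f_{\xi^0}\in\Sigma(s)$ and $f_{\xi^1}\in\Sigma(r)$ with probability tending to one. On the same event, (A.2) and (C.3) give, for every $g\in\Sigma(s)$,
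$$C_\psi\|f_{\xi^1}-g\|_p\ge|\Pi\xi^1|_p-RL^{-s}\gtrsim\lambda_n^{-3}\Delta.$$
Thus $f_{\xi^1}\in H_1(\rho_n)$ if the constant in $\rho_n$ is small. The sum of the two maximal errors of any test is at least $1-\|\overline P_{\xi^0}-\overline P_{\xi^1}\|_{\mathrm{TV}}-o(1)$, which tends to one. ∎

**Lemma C.6.** *For $s\ge r$, there is $c>0$ such that every honest $C_n$ satisfies*
$$\liminf_{n\to\infty}\sup_{f\in\Sigma(s)}P_f\{|C_n|_p\ge c\,\delta_n(s)\}\ge1-2\gamma.$$

*Proof.* This is Fano's argument. Let $L=2^j$ be the largest power of two with $\sigma_L\le L^{-s}$. Then $j\asymp\lambda_n$ and $\sigma_L\asymp\delta_n(s)\to0$. Put $a=\sqrt\gamma\,\sigma_L/4$, let $\xi$ be uniform on $\{-a,a\}^L$, and put $F_\xi=1+g_\xi\in\Sigma(s)$. Bounding the Kullback–Leibler divergence of each report by its $\chi^2$ divergence, Lemma C.1 gives
$$\mathbb E\,\mathrm{KL}(P_{F_\xi}\,\|\,P_1)\le a^2\operatorname{tr}G\le\gamma L/8.$$

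Consider the event $B=\{F_\xi\in C_n,\ |C_n|_p<a/(2C_\psi)\}$. By (A.2), two sign vectors whose densities lie in a set of this diameter differ in fewer than $L/4$ coordinates. If the reports have law $P_1$ and are independent of $\xi$, Hoeffding's inequality therefore bounds the probability of $B$ by $e^{-L/8}$.

Under the true joint law, the data-processing inequality then gives $P(B)\,L/8\le\gamma L/8+\log2$, so $P(B)\le\gamma+o(1)$. Honesty gives $P(F_\xi\in C_n)\ge1-\gamma$, and the claim follows. ∎

## D Evaluation of the boundary

Let $L_s$ solve $L^{-s}=\sigma_L$, and write $\delta=\delta_n(s)=L_s^{-s}$ and $\overline L=\delta^{-1/r}$. For $L\le L_s$, we have $d_L\le\sigma_L\le\delta$. For $L\ge\overline L$, we have $L^{-r}\le\delta$. Only the interval $[L_s,\overline L]$ can therefore make $\Delta_n(r,s)$ larger than $\delta$.

*Proof of Theorem 3.2.* Changing $\sigma_L$ by a bounded factor changes the rates by bounded factors, so we may take $\sigma_L=L^\beta/\sqrt N$. For $L\ge L_s$, put $\zeta=(L/L_s)^{-s-\beta}$ and define $\widetilde d_L$ by
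$$\widetilde d_L^{\,p}=\sigma_L^p\,(\zeta^q\vee L^{-1/2})^{1-w}(\zeta^p\vee L^{-1/2})^w.$$
Then $d_L\le\widetilde d_L$, with equality if $\sigma_L\le1$ or $p=2$. The function $\log\widetilde d_L$ is convex in $\log L$, and $\widetilde d_{L_s}=\delta$.

The ratio $x=\overline L/L_s$ is a positive power of $N$. At $L=\overline L$, we have $\sigma_L=\delta x^\beta$, $\zeta=x^{-s-\beta}$ and $L^{-1/2}=x^{-y}$. Hence
$$(\widetilde d_{\overline L}/\delta)^p=x^{\beta p-(1-w)\min\{q(s+\beta),y\}-w\min\{p(s+\beta),y\}}.$$
If (3.1) holds, convexity gives $d_L\le\delta$ throughout $[L_s,\overline L]$, so $s$ is attainable.

Suppose that (3.1) fails. At $L=\overline LN^{-c}$, with $c>0$ small, both $L^{-r}$ and $\widetilde d_L$ exceed $\delta$ by a positive power of $N$. This proves unattainability if $p=2$ or $\sigma_{\overline L}\le1$.

If $p>2$ and $\sigma_{\overline L}>1$, the solution $L_1$ of $\sigma_{L_1}=1$ is a smaller power of $N$ than $\overline L$. By (2.3) and $r\ge1/(2p)$, $\Delta_n(r,s)\ge L_1^{-r}$, which exceeds $\delta$ by a power of $N$.

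If $p<2$, failure of (3.1) means that $y<2\beta$ or $p(s+\beta)<2\beta$. In the first case, use $d_L\ge\sigma_LL^{-1/4}$ at $L=\overline LN^{-c}$. In the second, take $L=L_sN^c$, with $c$ so small that $\sigma_L\le1$ and $L<\overline L$. Then $d_L\ge\delta(L/L_s)^{\beta-p(s+\beta)/2}$. In both cases, $L^{-r}\wedge d_L$ exceeds $\delta$ by a power of $N$. ∎

*Proof of Theorem 3.3.* We first show that, for every $\alpha$, if $p$ is even or $s\ge1$, then
$$\Delta_n(r,s)=\delta_n(s)\vee\rho_{n,\mathrm{test}}(r).\tag{D.1}$$
Let $L=xL_s$ with $x\ge1$, so that $\sigma_L\le\delta x$ and $z_L=\delta x^{-s}$. If $p<2$, then $z_L^ph_L^{2-p}\le\delta^2x^{2-p-sp}\le\delta^2$. If $p\ge2$, then $E_{q+2}\le\sigma_L^2E_q$, and so
$$d_L^p\le\sigma_L^{p-q}E_q\le\delta^px^{p-q-sq}\vee\sigma_L^pL^{-1/2},$$
where $p-q-sq\le0$. In both cases $d_L\le\delta\vee\sigma_LL^{-\iota/2}$. With (2.3), this proves (D.1).

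Now $\Lambda\asymp n^\kappa$ and $N=n$ for large $n$. Thus $\rho_{n,\mathrm{test}}(r)\asymp n^{-b}$ and $\delta_n(s)\asymp n^{-a(s)}$, where
$$b=\frac r{2r+1-\iota}\wedge\frac{(1+\kappa)r}{2r+2-\iota},\qquad a(s)=\frac s{2s+1}\wedge\frac{(1+\kappa)s}{2s+2}.$$
By (D.1), $s$ is attainable if $a(s)\le b$, and unattainable otherwise. The inequality $a(s)\le b$ is equivalent to
$$s\le\frac b{1-2b}\vee\frac{2b}{1+\kappa-2b}.$$
If $\kappa\le1/(2r+1-\iota)$, the two terms equal $(1+\kappa)r/(2-\iota-2\kappa r)$ and $2r/(2-\iota)$. The first is the larger exactly when $\kappa\ge(2-\iota)/(4r+2-\iota)$. If $\kappa\ge1/(2r+1-\iota)$, the first equals $r/(1-\iota)$ and the second is at most $2r/(2-\iota)$. This gives the stated value of $s^\ast$. ∎

## E Adaptation under separation

*Proof of Theorem 6.1.* For $N<N_0$, take the set $\Sigma(r)$. Otherwise use the reports of Section 5. Put $\widehat t=s$ if $\widehat R+\operatorname{dist}_p(\widetilde f,\Sigma(s))<\rho_n$, and $\widehat t=r$ if not. Take the $L^p$-ball with centre $\widetilde f$ and radius $A_3\ell_n\delta_n(\widehat t\,)$, where $A_3$ exceeds the constants of Lemma A.2 for $t=r$ and $t=s$.

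Work on the event $\mathcal E_{A_2}$, which has probability at least $1-\gamma$. If $f\in\Sigma(s)$, the ball covers $f$ for either value of $\widehat t$, because $\delta_n(s)\le\delta_n(r)$. If $f\in H_1(\rho_n)$, the triangle inequality and $\|f-\widetilde f\|_p\le\widehat R$ force $\widehat t=r$, and the ball again covers $f$. This proves honesty.

The diameter never exceeds $2A_3\ell_n\delta_n(r)$. Over $\Sigma(s)$, Theorem 5.1 and Lemma A.2 show that $\widehat t=s$ with probability tending to one, uniformly. This gives both diameter bounds.

For the converse, let $\rho_n'$ be the separation of Proposition 4.1. If $\rho_n=o(\rho_n')$, an honest set eventually has coverage over $\Sigma(s)\cup H_1(\rho_n')$, which is all that the reduction of Section 4 uses. Hence $\sup_{f\in\Sigma(s)}P_f(|C_n|_p\ge\rho_n')\ge1-2\gamma-o(1)$. Since $s$ is unattainable, $\rho_n'/\{\ell_n\delta_n(s)\}\to\infty$, so the diameter is not of order $\ell_n\delta_n(s)$. ∎
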